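# The Cost of a Deceiver: Minimax Simple Regret in Constrained Bandits with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed budget bandit problem of Faizal and Nair, in which one attribute of an arm is minimized subject to a threshold on another. Their guarantee bounds the probability that the recommended arm is wrong. We ask how bad that arm is, in terms of expected suboptimality and constraint violation. For $K$ Gaussian arms, a budget $T\ge 48K$, and any vector $f$ of objective values measured in units of the noise, we show that the minimax simple regret is of order

$$\sqrt{\frac{K+\Lambda}{T}},\qquad \Lambda=\sum_{i=1}^K\log\Big(1+(\max_j f_j-f_i)\sqrt{T/K}\Big).$$

It is asymptotic to $\sqrt{\Lambda/T}$ when $\Lambda/K$ and $T/K$ are large. A single constraint therefore multiplies the classical rate by a factor of order $\sqrt{\log(T/K)}$ if the objective is bounded, and makes the minimax regret infinite otherwise. We also show that no algorithm satisfying the error bound known for Constrained-SR has vanishing worst-case regret. Our algorithm, Guarded-SR, attains the minimax rate and the optimal trade-off between suboptimality and violation. It retains the guaranteed decay rate of Constrained-SR up to a constant factor.

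## 1 Introduction

In a pure exploration multi-armed bandit (MAB) problem, a learner samples a collection of arms and then recommends one of them. Often the recommended arm must also meet a requirement, such as a cap on the side effects of a treatment or on the risk of a portfolio. Faizal and Nair (2022) formulated this problem for a fixed sampling budget. Their algorithm, Constrained-SR, errs with a probability that is exponentially small in the budget.

The exponent in their bound vanishes as the optimal arm approaches the constraint boundary, which is where one expects to find it if the constraint matters. In the unconstrained problem a small exponent does little harm, because arms that are hard to distinguish are almost equally good. With a constraint, a learner that misjudges the feasibility of the optimal arm may fall back on a much worse arm. This leads to our question: *how bad must the recommended arm be?*

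The answer is governed by what Faizal and Nair call *deceivers*, the infeasible arms whose objective is at least as good as that of the optimal arm. Suppose that an arm near the boundary beats a safe arm by $x$. To keep its expected suboptimality below $\rho$, the learner may pass over this arm, when it is feasible, with probability at most $\rho/x$. A test that is this reluctant to reject, and uses $n$ samples, will also accept a deceiver with violation about $\sqrt{\log(x/\rho)/n}$. Dividing the budget among the deceivers produces the sum of logarithms in the abstract.

We prove that this calculation gives the right answer, including the leading constant. The upper bound comes from an index that charges each arm an exponential penalty for the evidence that it is infeasible. It holds for general attributes and for infeasible instances, and needs no knowledge of the objective values or their range.

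Section 2 sets up the problem, and Section 3 states the lower bounds. Section 4 describes and analyzes Guarded-SR. Section 5 derives the minimax rates, and Section 6 concludes. Deferred proofs are in the appendices.

**Related literature:** Without constraints, the minimax simple regret is of order $\sqrt{K/T}$. It is attained by running MOSS (Audibert and Bubeck 2009) and recommending the arm pulled in a random round, a rule studied by Bubeck, Munos, and Stoltz (2009). We use both ideas. Sequential Halving attains this rate up to logarithmic factors while also having an exponential error bound (Zhao et al. 2023).

Work on constrained problems with a fixed budget has concentrated on the probability of error. It covers mixed arms (Tang et al. 2024), linear models (Bian and Tan 2025) and grouped arms (Mukherjee and Moharir 2026). Katz-Samuels and Scott (2019) and Camilleri et al. (2022) treat the fixed confidence setting.

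The closest results concern cumulative regret. Kagrecha, Nair, and Jagannathan (2020) and Chen, Gangrade, and Saligrama (2022) play optimistically among the plausibly feasible arms. The latter paper uses the same loss as ours, and notes that Thompson sampling without slack fails when the optimal arm lies on the boundary. For feasible instances with bounded samples, it proves the cumulative bound $\sqrt{28KT\log T}+6K\log\log T+32$. Dividing by $T$ gives the best upper bound on simple regret that we know of. The best lower bound we know of is the unconstrained one. We close this gap for both simple and cumulative regret.

Our penalty applies the principle of Grünwald (2024) that the loss one risks should be at most proportional to an e-value. Our lower bound is related to the constrained risk inequalities of adaptive estimation (Lepski 1990; Brown and Low 1996).

## 2 Problem formulation

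We use the model of Faizal and Nair (2022). There are $K\ge2$ arms. The distribution of arm $i$ determines an objective attribute $\mu_1(i)$ and a constraint attribute $\mu_2(i)$. The arm is *feasible* if $\mu_2(i)\le\tau$. For known constants $a_1,a_2>0$ and every $n$, attribute $j$ has an estimator based on $n$ samples whose error is at least $u$ with probability at most $2e^{-a_jnu^2}$. We normalize by writing

$$f_i=\sqrt{a_1}\,\mu_1(i),\qquad c_i=\sqrt{a_2}\,(\mu_2(i)-\tau).$$

The corresponding estimators then satisfy

$$\mathbb P(\epsilon_{i,n}\ge u)\le4e^{-nu^2},\qquad \epsilon_{i,n}:=\max\{|\hat f_{i,n}-f_i|,\ |\hat c_{i,n}-c_i|\}.\tag{1}$$

This is the only assumption behind our upper bounds. An instance is *Gaussian* if a normalized sample of arm $i$ has law $N((f_i,c_i),\frac12I)$. Empirical means then satisfy (1). We call $f=(f_1,\dots,f_K)$ the *profile* of the instance.

An instance is feasible if some arm is feasible. The optimal arm $\star$, assumed unique, then minimizes $f_i$ among the feasible arms. In an infeasible instance, $\star$ minimizes $c_i$. After at most $T$ pulls, a possibly randomized learner outputs an arm $\hat J$ and a flag stating whether the instance is feasible. We write $e_T$ for the probability that either output is wrong.

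Let $\theta^\star=(\min_ic_i)_+=(c_\star)_+$. The *violation* of arm $i$ is $v_i=(c_i-\theta^\star)_+$. Its *suboptimality* is $s_i=(f_i-f_\star)_+$ in a feasible instance, and $s_i=0$ otherwise. The quantity $\delta_i=\max\{s_i,v_i\}$ is exactly the gap $\delta(\star,i)$ of Faizal and Nair. Define

$$S_T=\mathbb E\,s_{\hat J},\qquad V_T=\mathbb E\,v_{\hat J},\qquad r_T=\mathbb E\,\delta_{\hat J}.$$

We call $r_T$ the *simple regret*. It satisfies $\max\{S_T,V_T\}\le r_T\le S_T+V_T$.

For $i\ne\star$, let $\Delta_i=\min\{|c_\star|,\delta_i\}$, and sort these gaps as $\Delta_{(2)}\le\dots\le\Delta_{(K)}$. Put

$$H_1=\sum_{i\ne\star}\Delta_i^{-2},\qquad H_2=\max_{2\le k\le K}k\,\Delta_{(k)}^{-2},\qquad \overline{\log}(K)=\frac12+\sum_{k=2}^K\frac1k,$$

so that $H_1\le\overline{\log}(K)H_2$. Theorem 2 of Faizal and Nair (2022) gives a universal constant $\beta>0$ and a number $A=A(K)$ such that, for $T\ge2K$, Constrained-SR satisfies

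$$e_T\le A\exp\Big(-\frac{\beta T}{H_2\,\overline{\log}(K)}\Big).\tag{2}$$

Finally, for an arm $b$ and a number $\rho>0$, let

$$\sigma=\sqrt{K/T},\qquad \Lambda_b(\rho)=\sum_{i=1}^K\log\Big(1+\frac{(f_b-f_i)_+}{\rho}\Big).$$

In a feasible instance, only deceivers contribute to $\Lambda_\star(\rho)$.

## 3 Lower bound

Our first result says how much violation an algorithm must accept in order to control suboptimality. It applies even to algorithms that know the profile.

**Theorem 1.** *Fix a profile $f$, an arm $b$, $\rho>0$ and $\eta\in(0,1)$. Suppose that an algorithm has $S_T\le\rho$ on every feasible Gaussian instance with profile $f$. Then on one such instance, whose optimal arm is $b$,*

$$V_T\ge(1-\eta)\sqrt{\frac{\Lambda_b(\rho)}{T}}-2\sigma\sqrt{\log(2/\eta)}.$$

The objective value of a deceiver plays no role in $H_1$ or $H_2$. Theorem 1 shows that it does affect the quality of the recommendation, and that this effect is unbounded.

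The same argument shows that the guarantee (2) rules out any uniform control of the simple regret.

**Theorem 2.** *Suppose that, at budget $T$, an algorithm satisfies (2) on every Gaussian instance, for some $A\ge1$ and $\beta>0$. Then for every $x>0$ there is a feasible Gaussian instance with objective values in $\{0,x\}$ on which*

$$r_T\ge S_T\ge\frac x4\,(2A)^{-4\overline{\log}(K)/\beta}.$$

For Constrained-SR, the right side does not depend on $T$. No change to the rejection rule can repair this while preserving (2). If $\beta$ is fixed and the worst-case regret is to decay polynomially in $T$, the prefactor $A$ must grow at least polynomially in $T$.

Both theorems are proved in Appendix A. The proofs place an optimal arm exactly on the boundary, but this is only a convenience. At a fixed budget, the probability of any event is continuous in the means.

## 4 The Guarded-SR algorithm

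We now give an algorithm that matches Theorem 1 and also has an exponential error bound, with a polynomial prefactor. Fix parameters $\eta\in(0,1/12]$ and $\rho\ge\sigma$, and assume that $T\ge4K/\eta$. From here on, $C$ denotes a constant that depends only on $\eta$ and may change from line to line.

**Algorithm description:** Estimates are updated at the *checkpoints* $\mathcal N=\{\lceil(1+\eta)^k\rceil:k\ge0\}$. For $q\ge1$, let $\langle q\rangle$ be the largest checkpoint not exceeding $q$. Define

$$h(n)=1+\sqrt{\log(32/\eta)+|\log(n\sigma^2)|},\qquad \phi(z)=e^{(z_+)^2}-1.$$

The index of arm $i$ at checkpoint $n$, for a threshold $\theta$, is

$$I_i(n;\theta)=\hat f_{i,n}-\frac{h(n)}{\sqrt n}+\rho\,\phi\Big(\sqrt n\,(\hat c_{i,n}-\theta)-h(n)\Big).$$

> **Barrier-LCB$(M,\theta)$**
> 1. Pull every arm once.
> 2. In each of $M$ further rounds, pull an arm minimizing $I_i(\langle N_i\rangle;\theta)$, where $N_i$ is its current number of samples.
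> 3. Return the arm pulled in one of these $M$ rounds, chosen uniformly at random.

*Remark:* An arm with objective advantage $x$ stays competitive until the evidence $z$ against its feasibility reaches about $\sqrt{\log(1+x/\rho)}$. This is the threshold suggested by Theorem 1. The index applies it to every arm without knowing the advantages.

The full algorithm first tries to confirm the output of Constrained-SR. If it cannot, it estimates $\theta^\star$ and calls Barrier-LCB. Each stage uses fresh samples, and $m=\lfloor\eta T\rfloor$.

> **Guarded-SR**
> 1. *Propose.* Run Constrained-SR with budget $m$, obtaining an arm $J_1$ and a flag $\hat F$.
> 2. *Audit.* Pull $J_1$ another $m$ times, obtaining estimates $\tilde f,\tilde c$. Take the other arms in turn and pull each until it is cleared, using at most $m$ such pulls in all. Arm $i$ is *cleared* at a checkpoint $n$ if
> $$\text{(i)}\ \ I_i(n;0)>\tilde f\qquad\text{and}\qquad\text{(ii)}\ \ \big(\hat c_{i,n}-h(n)/\sqrt n\big)_+\ge\tilde c.$$
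> If all of these arms are cleared, return $(J_1,\hat F)$.
> 3. *Calibrate.* Run Barrier-LCB with $M=m-K$ and with its index replaced by $\hat c_{i,n}-h(n)/\sqrt n$, obtaining $J_2$. Estimate $c_{J_2}$ from $m$ new samples, and let $\theta$ be the positive part of this estimate.
> 4. *Fall back.* Let $J_3$ be the output of Barrier-LCB$(T-5m-K,\theta)$. Return $(J_3,\hat F)$.

The algorithm uses at most $T$ pulls. Our assumptions give $m-K\ge\eta T/2$ and $T-5m-K\ge(1-6\eta)T$.

**Performance evaluation:** Let $e_m^{\rm CSR}$ be the error probability of Constrained-SR with budget $m$. Put $X=\max_i(f_\star-f_i)$ and $Q=T(1+X)/\eta$.

**Theorem 3.** *On every instance satisfying (1), feasible or not, Guarded-SR has*

$$S_T\le\rho+C\sigma,\qquad V_T\le(1+7\eta)\sqrt{\frac{\Lambda_\star(\rho)}{T}}+C\sigma,$$

$$e_T\le e_m^{\rm CSR}+4KQ^4\exp\Big(-\frac{\eta T}{64H_1}\Big).$$

We note three consequences.

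- Multiplying $\rho$ by a constant changes $\sqrt{\Lambda_\star(\rho)/T}$ by only $O(\sigma)$. Theorems 1 and 3 therefore determine the trade-off between suboptimality and violation, up to a factor $1+O(\eta)$ and an additive $C\sigma$, at every suboptimality level above $C\sigma$.
- With $\rho=\sigma$, the suboptimality has the unconstrained rate $\sqrt{K/T}$. So does the violation in a feasible instance without deceivers.
- By (2), the error probability decays at rate at least $\eta\min\{\beta,1/64\}/(H_2\overline{\log}(K))$. Theorem 2 shows that a prefactor polynomial in $T$ cannot be avoided.

**Proof of Theorem 3:** We use two lemmas, both proved in Appendix B.

**Lemma 4.** *Let $J$ be the output of Barrier-LCB$(M,\theta)$, where $\eta T/2\le M\le T$. Let $b$ be any arm, and put $\xi=(c_b-\theta)_+$.*

*(a) If $\xi=0$, then $\mathbb E(f_J-f_b)_+\le\rho/2+C\sigma$.*

*(b) In all cases, $\mathbb E(c_J-\theta)_+\le\sqrt{(1+\eta)\Lambda_b(\rho)/M}+C\sigma+C\sqrt K\,\xi$.*

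*(c) With the modified index of Stage 3, $\mathbb E(c_J-\min_ic_i)\le C\sigma$.*

**Lemma 5.** *Let $\mathcal A$ be the event that the audit clears all arms other than $J_1$.*

*(a) $\mathbb E[s_{J_1}\mathbf 1_{\mathcal A}]\le\rho/2+C\sigma$ and $\mathbb E[v_{J_1}\mathbf 1_{\mathcal A}]\le C\sigma$.*

*(b) $\mathbb P(J_1=\star,\ \mathcal A^{\mathsf c})\le4KQ^4\exp(-\eta T/(64H_1))$.*

The output is correct whenever Stage 1 is correct and $\mathcal A$ occurs. Lemma 5(b) therefore gives the bound on $e_T$.

For the other two bounds, imagine that Stages 3 and 4 are always run. Then

$$S_T\le\mathbb E[s_{J_1}\mathbf 1_{\mathcal A}]+\mathbb E\,s_{J_3},\qquad V_T\le\mathbb E[v_{J_1}\mathbf 1_{\mathcal A}]+\mathbb E\,v_{J_3}.$$

Let $\epsilon'$ be the absolute error of the final estimate in Stage 3. Integrating (1) gives $\mathbb E\epsilon'\le C/\sqrt T$. Moreover,

$$\theta^\star-\epsilon'\le\theta\le\theta^\star+(c_{J_2}-\min_ic_i)+\epsilon'.$$

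Hence $\xi=(c_\star-\theta)_+\le\epsilon'$, and Lemma 4(c) gives $\mathbb E(\theta-\theta^\star)_+\le C\sigma$.

Now apply Lemma 4 to Stage 4, conditionally on $\theta$ and with $b=\star$. In a feasible instance $\xi=0$, because $\theta\ge0$, and so $\mathbb E\,s_{J_3}\le\rho/2+C\sigma$. In an infeasible instance $s_{J_3}=0$. In both cases $v_{J_3}\le(c_{J_3}-\theta)_++(\theta-\theta^\star)_+$, so

$$\mathbb E\,v_{J_3}\le\sqrt{\frac{1+\eta}{1-6\eta}}\sqrt{\frac{\Lambda_\star(\rho)}T}+C\sigma.$$

The first factor is at most $\sqrt{1+14\eta}\le1+7\eta$. Adding the bounds of Lemma 5(a) completes the proof. ∎

## 5 Minimax rates

Let $R_T(f)$ be the infimum, over all algorithms, of the supremum of $r_T$ over Gaussian instances with profile $f$. Let $\Lambda=\max_b\Lambda_b(\sigma)$, which is the quantity in the abstract.

**Theorem 6.** *For every profile $f$, every $\eta\in(0,1/12]$ and every $T\ge4K/\eta$,*

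$$\max\Big\{\frac\sigma{12},\ (1-2\eta)\sqrt{\frac\Lambda T}-C\sigma\Big\}\le R_T(f)\le(1+7\eta)\sqrt{\frac\Lambda T}+C\sigma.$$

*The lower bound holds for every $T$. Consequently, for $T\ge48K$, $R_T(f)$ is within universal constant factors of $\sqrt{(K+\Lambda)/T}$. If $T/K\to\infty$ and $\Lambda/K\to\infty$, then $R_T(f)\sim\sqrt{\Lambda/T}$.*

Guarded-SR attains the upper bound without knowing $f$. If the objective values range over an interval of length $B>0$, the worst profile has $\Lambda=(K-1)\log(1+B/\sigma)$. For fixed $B$ and $T/K\to\infty$, the minimax simple regret is therefore

$$(1+o(1))\sqrt{\frac{(K-1)\log(T/K)}{2T}}.$$

Over all Gaussian instances, every algorithm has infinite worst-case simple regret at every budget.

The same arguments settle the cumulative problem of Chen, Gangrade, and Saligrama (2022), whose regret is the sum below.

**Corollary 7.** *Consider feasible instances with samples in $[0,1]^2$, whose attributes are the two means, and let $\tau=1/2$. Write $A_t$ for the arm pulled in round $t$. As $T/K\to\infty$, uniformly in $K\ge2$, the minimax value of*

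$$\mathbb E\sum_{t=1}^T\max\{\mu_1(A_t)-\mu_1(\star),\ \mu_2(A_t)-\tau\}$$

*is $(\frac12+o(1))\sqrt{(K-1)\,T\log(T/K)}$. The upper bound holds for every $\tau$.*

Both results are proved in Appendix C.

## 6 Concluding Remarks

Each deceiver adds the logarithm of its objective advantage to the minimax complexity of making a good recommendation. Error exponents do not register this cost.

Two questions remain open. Guarded-SR approaches the optimal regret constant only as $\eta\to0$, which reduces its guaranteed decay rate, and we do not know whether this loss is necessary. We have also assumed that $a_1$ and $a_2$ are known. It would be useful to identify the distribution classes for which they can be learned without changing the leading constant.

## A Proofs of Theorems 1 and 2

Fix a profile $f$, an arm $b$ and $\gamma>0$. Let $\nu^0$ be the Gaussian instance with $c_b=-\gamma$ and $c_i=\gamma$ for all $i\ne b$. For $i\ne b$, obtain $\nu^i$ from $\nu^0$ by setting $c_i=0$. Write $\mathbb P_0$ and $\mathbb P_i$ for the corresponding laws of the interaction. Let $G=\{\hat J=b\}$ and $p=\mathbb P_0(G)$.

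**Lemma 8.** *If $p>0$, then for every nonempty set $D$ of arms other than $b$,*

$$\sum_{i\in D}\log\frac1{\mathbb P_i(G)}\le\Big(\gamma\sqrt T+\sqrt{|D|\log(1/p)}\Big)^2.$$

*Proof.* A sample of arm $i$ with constraint coordinate $y$ has log-likelihood ratio $\ell=2\gamma y-\gamma^2$ for $\nu^0$ against $\nu^i$. Under $\nu^0$, this is Gaussian with mean $\gamma^2$ and variance $2\gamma^2$. Thus

$$\mathbb E_0\,e^{\lambda\ell}\le e^{\lambda(1+\lambda)\gamma^2}\qquad(\lambda>0).\tag{3}$$

Let $L_i$ be the sum of these ratios over the pulls of arm $i$. A change of measure and Jensen's inequality give

$$\mathbb P_i(G)=\mathbb E_0[\mathbf 1_Ge^{-L_i}]\ge p\exp(-\mathbb E_0[L_i\mid G]).$$

The sum in the lemma is therefore at most $|D|\log(1/p)+\mathbb E_0[L\mid G]$, where $L=\sum_{i\in D}L_i$.

Each round contributes at most one term to $L$. Using Jensen's inequality again, and then applying (3) conditionally in each round, we get

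$$p\exp(\lambda\,\mathbb E_0[L\mid G])\le\mathbb E_0\,e^{\lambda L}\le e^{\lambda(1+\lambda)\gamma^2T}.$$

Optimizing over $\lambda$ gives $\mathbb E_0[L\mid G]\le\gamma^2T+2\gamma\sqrt{T\log(1/p)}$. The lemma follows because $|D|\ge1$. ∎

*Proof of Theorem 1.* Put $x_i=(f_b-f_i)_+$, $D=\{i:x_i>\rho\}$ and $\Lambda'=\sum_{i\in D}\log(x_i/\rho)$. Choose

$$\gamma=\frac{\sqrt{\Lambda'}-\sqrt{K\log(1/\eta)}}{\sqrt T}.$$

Since $\Lambda_b(\rho)\le\Lambda'+K\log2$, we have $\gamma\ge\sqrt{\Lambda_b(\rho)/T}-2\sigma\sqrt{\log(2/\eta)}$. If $\gamma\le0$, the claimed bound is nonpositive and there is nothing to prove.

Suppose that $\gamma>0$, so that $D$ is nonempty. For $i\in D$, the optimal arm of $\nu^i$ is $i$, and arm $b$ has suboptimality $x_i$. Hence $\mathbb P_i(G)\le\rho/x_i$. If $p>\eta$, Lemma 8 would give $\sqrt{\Lambda'}<\gamma\sqrt T+\sqrt{K\log(1/\eta)}$, contrary to the choice of $\gamma$. So $p\le\eta$. In $\nu^0$, arm $b$ is optimal and every other arm has violation $\gamma$. Therefore $V_T\ge(1-\eta)\gamma$ on $\nu^0$. ∎

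*Proof of Theorem 2.* Take $f_b=x$ and $f_i=0$ for $i\ne b$. In $\nu^0$ every gap $\Delta_i$ equals $\gamma$, so $H_2=K/\gamma^2$. Choose

$$\gamma^2=\frac{K\,\overline{\log}(K)\log(2A)}{\beta T}.$$

Then (2) gives $p\ge1/2$. Apply Lemma 8 with $D$ the set of all arms other than $b$. It shows that some $i\in D$ has

$$\log\frac1{\mathbb P_i(G)}\le\frac{2\gamma^2T}{K-1}+2\log2\le\frac{4\,\overline{\log}(K)}\beta\log(2A)+\log4.$$

On $\nu^i$ we have $S_T\ge x\,\mathbb P_i(G)$, which proves the claim. ∎

## B Proofs of Lemmas 4 and 5

### B.1 Preliminaries

For $q\ge1$, let $k$ be the largest integer with $\lceil(1+\eta)^k\rceil\le q$. Then $q<\lceil(1+\eta)^{k+1}\rceil$. It follows that

$$q\le2\langle q\rangle\ \text{ for real }q,\qquad q\le(1+\eta)\langle q\rangle\ \text{ for integer }q.\tag{4}$$

Let $w(y)=\min\{y\sigma^2,1/(y\sigma^2)\}$. For $y\ge1$ we have $w(\lceil y\rceil)\le2w(y)$. Summing a geometric series on each side of $\sigma^{-2}$ gives

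$$\sum_{n\in\mathcal N}w(n)\le\frac8\eta,\qquad\sum_{n\in\mathcal N}\frac{w(n)}{\sqrt n}\le\sigma\sum_{n\in\mathcal N}\sqrt{w(n)}\le C\sigma.\tag{5}$$

Within each stage, we regard the samples of each arm as an infinite i.i.d. sequence drawn in advance. Define

$$Z_i=\sup_{n\in\mathcal N}\big(\sqrt n\,\epsilon_{i,n}-h(n)\big)_+,\qquad W_i=\sup_{n\in\mathcal N}\big(\epsilon_{i,n}-h(n)/\sqrt n\big)_+.$$

For $z\ge0$ we have $(z+h(n))^2\ge(z+1)^2+(h(n)-1)^2$. So (1) gives

$$\mathbb P\big(\sqrt n\,\epsilon_{i,n}-h(n)>z\big)\le\frac\eta8\,w(n)\,e^{-(z+1)^2}.$$

A union bound and (5) give $\mathbb P(Z_i>z)\le e^{-(z+1)^2}$. For $W_i$, we bound the supremum by a sum and integrate each tail. This yields

$$\mathbb EZ_i^2\le\mathbb E\phi(Z_i)\le\int_0^\infty2ze^{z^2-(z+1)^2}dz=\frac1{2e},\qquad\mathbb EW_i\le C\sigma.\tag{6}$$

Directly from the definitions, every arm $b$ and checkpoint $n\le T$ satisfy

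$$I_b(n;\theta)\le f_b+W_b+\rho\,\phi\big(Z_b+\sqrt T(c_b-\theta)_+\big).\tag{7}$$

### B.2 Proof of Lemma 4

Let $M_i$ be the number of pulls of arm $i$ during the $M$ rounds. Given the samples, $J=i$ with probability $M_i/M$. Sums involving $M_i$ run over the arms with $M_i\ge1$. For such an arm, put $n_i=\langle M_i\rangle$ and $B_i=2h(n_i)+Z_i$. By (4),

$$M_i/\sqrt{n_i}\le\sqrt{(1+\eta)M_i}.\tag{8}$$

We first show that

$$\mathbb E\sum_i\sqrt{M_i}\,B_i\le C\sqrt{KT}.\tag{9}$$

The Cauchy–Schwarz inequality and (6) give $\sum_i\sqrt{M_i}\le\sqrt{KT}$ and $\mathbb E\sum_i\sqrt{M_i}Z_i\le\sqrt{KT}$. Using $|\log y|\le\max\{y,1/y\}$ and $n_i\le M_i\le2n_i$, we also have

$$\sum_i\sqrt{M_i\,|\log(n_i\sigma^2)|}\le\sqrt2\sum_i(\sigma^{-1}+n_i\sigma)\le2\sqrt{2KT}.$$

These three bounds prove (9).

Just before its last pull, arm $i$ has $M_i$ samples, and its index is at most that of $b$. At that time $b$ has at most $T$ samples. Put $Y=Z_b+\sqrt T\xi$. Bounding the index of $i$ from below using $Z_i$, and that of $b$ from above using (7), we obtain

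$$f_i-f_b+\rho\,\phi\big(\sqrt{n_i}(c_i-\theta)-B_i\big)\le\frac{B_i}{\sqrt{n_i}}+W_b+\rho\,\phi(Y).\tag{10}$$

**Part (a).** Here $Y=Z_b$. The right side of (10) is nonnegative, and $\phi\ge0$, so the right side bounds $(f_i-f_b)_+$. Multiply by $M_i/M$, sum, and take expectations. By (6), (8) and (9), the result is at most

$$\frac{C\sqrt{KT}}M+\mathbb EW_b+\rho\,\mathbb E\phi(Z_b)\le C\sigma+\frac\rho2.$$

**Part (b).** The function $g(y)=\sqrt{\log(1+y)}$ is increasing and subadditive on $[0,\infty)$, and $g(\phi(z))=z_+$. Put $x_i=(f_b-f_i)_+$. In (10), move $f_i-f_b$ to the right, divide by $\rho\ge\sigma$, and apply $g$. This gives

$$\sqrt{n_i}\,(c_i-\theta)_+\le B_i+g\Big(\frac{x_i}\rho\Big)+g\Big(\frac{B_i}{\sigma\sqrt{n_i}}\Big)+g\Big(\frac{W_b}\sigma\Big)+Y.$$

Since $B_i\ge2h(n_i)\ge2$,

$$g\Big(\frac{B_i}{\sigma\sqrt{n_i}}\Big)^2\le\log(1+B_i)+\tfrac12|\log(n_i\sigma^2)|\le B_i+h(n_i)^2\le B_i^2.$$

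Also $g(y)\le\sqrt y$. Therefore

$$\sqrt{n_i}\,(c_i-\theta)_+\le g(x_i/\rho)+2B_i+\big(\sqrt{W_b/\sigma}+Z_b+\sqrt T\xi\big).$$

Multiply by $M_i/(M\sqrt{n_i})$, apply (8), sum, and take expectations. By Cauchy–Schwarz, $\sum_i\sqrt{M_i}\,g(x_i/\rho)\le\sqrt{M\Lambda_b(\rho)}$. So the first term contributes at most $\sqrt{(1+\eta)\Lambda_b(\rho)/M}$. The second contributes at most $C\sigma$, by (9). The third does not depend on $i$, and by (6) it contributes at most

$$\frac{\sqrt{2KT}}M\,(C+\sqrt T\xi)\le C\sigma+C\sqrt K\,\xi.$$

**Part (c).** Let $b$ minimize $c_i$. For the modified index, the comparison leading to (10) gives $c_i-c_b\le B_i/\sqrt{n_i}+W_b$. Average as in part (a). ∎

### B.3 Proof of Lemma 5

Let $\tilde\epsilon$ be the larger of the absolute errors of $\tilde f$ and $\tilde c$. Applying (1) conditionally on $J_1$ gives $\mathbb E\tilde\epsilon\le C/\sqrt T$.

**Part (a).** Both losses vanish if $J_1=\star$. On $\mathcal A\cap\{J_1\ne\star\}$, the optimal arm was cleared. Condition (ii) gives $\tilde c\le(c_\star+W_\star)_+\le\theta^\star+W_\star$, so $v_{J_1}\le\tilde\epsilon+W_\star$. In a feasible instance, condition (i) and (7) give $s_{J_1}\le\tilde\epsilon+W_\star+\rho\,\phi(Z_\star)$. In an infeasible instance $s_{J_1}=0$. Take expectations and use (6).

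**Part (b).** We may assume that $H_1<\infty$. Put $u=(m-K)/(2H_1)\ge\eta T/(4H_1)$. If $u<64\log Q$, the claimed bound exceeds one, so assume that $u\ge64\log Q$.

For $i\ne\star$, define

$$n_i=\langle1+2u/\Delta_i^2\rangle,\qquad y_i=\sqrt{n_i}\,\Delta_i.$$

Then $\sum_{i\ne\star}n_i\le K-1+2uH_1\le m$, and (4) gives $y_i^2\ge u$. Also $m\Delta_{(2)}^2\ge m/H_1\ge u$. Condition on $J_1=\star$. By (1), with probability at least $1-4Ke^{-u/16}$,

$$\tilde\epsilon<\Delta_{(2)}/4\qquad\text{and}\qquad\epsilon_{i,n_i}<\Delta_i/4\ \text{ for all }i\ne\star.\tag{11}$$

It suffices to show that, under (11), each arm $i\ne\star$ meets both clearing conditions at checkpoint $n_i$.

Our assumptions imply $Q\ge1152$. Since $|\log(n_i\sigma^2)|\le\log T$,

$$h(n_i)\le1+\sqrt{\log(32Q)}\le2\sqrt{\log Q}\le y_i/4.\tag{12}$$

Since $y_i^2\ge64\log Q$ and $y_i\ge8$, we have $e^{y_i^2/4}\ge Q^8e^{y_i}\ge1+Q^8y_i$. Together with $\rho\ge T^{-1/2}$, this gives

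$$\rho\,\phi(y_i/2)\ge(1+X)y_i\ge X+\Delta_i.\tag{13}$$

*Condition (i).* By (11) and (12),

$$I_i(n_i;0)-\tilde f>f_i-f_\star-\tfrac34\Delta_i+\rho\,\phi\big(\sqrt{n_i}\,c_i-y_i/2\big).$$

Because $\delta_i\ge\Delta_i$, either $f_i-f_\star\ge\Delta_i$ or $c_i\ge\Delta_i$. In the first case the right side is positive. In the second it is at least $-X-\frac34\Delta_i+\rho\,\phi(y_i/2)$, which is positive by (13).

*Condition (ii).* In a feasible instance $c_\star\le-\Delta_{(2)}$, so $\tilde c<0$ and the condition holds. In an infeasible instance,

$$\hat c_{i,n_i}-h(n_i)/\sqrt{n_i}>c_i-\Delta_i/2\ge c_\star+\Delta_i/2>\tilde c.$$

Thus every arm is cleared within the budget of the audit. ∎

## C Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* The upper bound is Theorem 3 with $\rho=\sigma$, since $\Lambda_\star(\sigma)\le\Lambda$.

For the lower bound, let $R<\infty$ be the worst-case simple regret of an algorithm on the profile $f$. Let $b$ maximize $f_i$, and put $\rho=\max\{R,\sigma\}$. Then $\Lambda\le\Lambda_b(\rho)+K\log(\rho/\sigma)$, and

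$$\sigma\sqrt{\log(\rho/\sigma)}\le\sqrt{\sigma R}\le\eta R+\sigma/\eta.$$

Theorem 1 now gives $(1+\eta)R\ge(1-\eta)\sqrt{\Lambda/T}-C\sigma$. Hence

$$R\ge(1-2\eta)\sqrt{\Lambda/T}-C\sigma.\tag{14}$$

Only feasible instances were used to obtain (14).

The bound $R\ge\sigma/12$ follows from the standard averaging argument. Let $\gamma=\sigma/3$. Let $\mathbb P'_0$ be the law under which $c_j=\gamma$ for all $j$, and obtain $\mathbb P'_i$ by changing $c_i$ to $0$. Then $\mathrm{KL}(\mathbb P'_0,\mathbb P'_i)=\gamma^2\,\mathbb E'_0N_i$, where $N_i$ counts the pulls of arm $i$. Pinsker's inequality and Cauchy–Schwarz give

$$\frac1K\sum_i\mathbb P'_i(\hat J=i)\le\frac1K+\gamma\sqrt{\frac T{2K}}\le\frac34.$$

Under $\mathbb P'_i$, every arm other than $i$ has violation $\gamma$. Thus $R\ge\gamma/4=\sigma/12$.

Taking $\eta=1/12$ and combining the two lower bounds gives the statement with universal constants. For the asymptotic statement, note that $\sigma/\sqrt{\Lambda/T}=\sqrt{K/\Lambda}\to0$, and then let $\eta\to0$. ∎

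*Proof of Corollary 7.* By Hoeffding's inequality we may take $a_1=a_2=2$. The cumulative regret is then $2^{-1/2}\,\mathbb E\sum_t\delta_{A_t}$. Every profile satisfies

$$\Lambda\le\bar\Lambda:=(K-1)\log\big(1+\sqrt{2T/K}\big).$$

The claimed value is $(1+o(1))\sqrt{T\bar\Lambda/2}$.

For the upper bound, run Barrier-LCB$(T-K,0)$ with $\rho=\sigma$. The first $K$ pulls cost at most $K$. The expected cost of the others is $2^{-1/2}(T-K)\,\mathbb E\delta_J$. By Lemma 4(a) and (b), with $b=\star$, the total is at most $\sqrt{(1+\eta)T\bar\Lambda/2}+C\sqrt{KT}$. Let $T/K\to\infty$ and then $\eta\to0$.

For the lower bound, recommend the arm pulled in a uniformly random round. This turns a cumulative regret $\mathcal R$ into a simple regret $\sqrt2\,\mathcal R/T$. Let the first coordinate be identically $1$ for arm $b$ and identically $0$ for the other arms, so that $\Lambda=\bar\Lambda$. In Appendix A, use Bernoulli second coordinates and replace the values $c_i=\pm\gamma$ by $\pm\gamma'$, where $\gamma'=\tanh(\sqrt2\gamma)/\sqrt2$.

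The log-likelihood ratio $\ell$ now takes the two values $\log(1\pm\tanh(\sqrt2\gamma))$, which differ by $\sqrt8\,\gamma$. Hoeffding's lemma gives $\log\mathbb E_0e^{\lambda\ell}\le\lambda\,\mathbb E_0\ell+\lambda^2\gamma^2$ for all real $\lambda$. Taking $\lambda=-1$ shows that $\mathbb E_0\ell\le\gamma^2$; this bound for ratios of bounded range is known from Cesar and Rogers (2021). Hence (3) and Lemma 8 remain valid.

When $\rho\ge\sigma$, the proof of Theorem 1 uses a value $\gamma\le\sqrt{\bar\Lambda/T}$, which tends to zero. Replacing the violation $\gamma$ by $\gamma'$ therefore costs only a factor $1-o(1)$. The argument for (14), followed by $\eta\to0$, gives a worst-case simple regret of at least $(1-o(1))\sqrt{\bar\Lambda/T}$. Multiplying by $T/\sqrt2$ completes the proof. ∎
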